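# From Eluder Dimension to Star Number: Tight Regret for the Admissible Bellman Characterization Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Yuan, Gu and Jordan (2022) bounded the regret of their OPERA algorithm on Admissible Bellman Characterization (ABC) classes in terms of the functional eluder dimension. We give an algorithm, SONATA, that keeps this bound and also attains one that scales with the square root of a *functional star number*. The star number never exceeds the eluder dimension, and it equals one on problems where OPERA has linear regret. Neither bound needs a globally optimal discriminator or the entropy of the discriminator class. The new bound contains the product of two metric entropies. We prove that this product is necessary, through a lower bound that matches in every parameter up to logarithmic factors in the number of episodes. The same algorithm and analysis cover $Q^*$ state-action aggregation and deterministic linear $Q^*$, the two models that the ABC framework left open.

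## 1 Introduction

Much of the theory of reinforcement learning (RL) looks for structural conditions under which function approximation is sample-efficient. Examples include the eluder dimension (Russo and Van Roy, 2013), Bellman rank (Jiang et al., 2017), witness rank (Sun et al., 2019), Bellman eluder dimension (Jin et al., 2021) and Bilinear Classes (Du et al., 2021). The ABC class of Chen et al. (2022) treats model-free and model-based conditions together. Their main theorem says that OPERA has regret

$$
O\Big(\tfrac H\kappa\sqrt{T\,d_{\rm E}\,\log\big(THN_{\mathcal L}(1/T)/\delta\big)}\Big).\tag{1}
$$

Here $d_{\rm E}$ is the functional eluder dimension. The covering number $N_{\mathcal L}$ is controlled by covering a hypothesis class $\mathcal F$, an auxiliary class $\mathcal G$ and a discriminator class $\mathcal V$.

This result has three limitations. First, $d_{\rm E}$ charges for the worst order in which hypotheses could be tried, although the learner chooses the order. Second, one discriminator must be optimal at all state-action pairs at once. Third, two tractable models lie outside the framework. We therefore ask:

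> *Can one algorithm keep the guarantee of OPERA, replace the eluder dimension by an order-free quantity at the optimal rate, and cover the missing models?*

We show that it can.

- **Upper bound.** On every ABC class, SONATA attains the smaller of an eluder bound and a star-number bound (Theorem 2). It needs to know neither quantity. The earlier star-number bounds we know of (Foster et al., 2021; Chen, Mei and Bai, 2022) give regret linear in the star number and, for RL, pay for a class of full models. Ours is square-root and includes model-free classes.
- **Lower bound.** The star-number bound is tight in $H$, $\kappa$, $T$, the star number and both entropies, up to a factor $\log^{3/2}T$ (Theorem 3). In particular, simply substituting the star number for $d_{\rm E}$ in (1) gives a false statement.
- **Scope.** We remove global discriminator optimality and the entropy of $\mathcal V$. One regret theorem (Theorem 1) covers the ABC class and both missing models.

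| Model | OPERA | SONATA |
|---|---|---|
| ABC class | $\frac H\kappa\sqrt{Td_{\rm E}\log(N_{\mathcal F}N_{\mathcal G}N_{\mathcal V})}$ | $\frac H\kappa\sqrt{T\min\{d_{\rm E}\log(N_{\mathcal F}N_{\mathcal G}),\ d_{\rm S}\log\bar N_{\mathcal F}\log N_{\mathcal G}\}}$ |
| Posted prices (Example 1) | $\Omega(T)$ | $\sqrt T$ |
| $Q^*$ aggregation, $d$ cells per step | not covered | $dH\sqrt T$ |
| Deterministic linear $Q^*$ in $\mathbb R^d$ | not covered | $\sqrt T+d^2H^3$ |

*Table 1: Regret up to logarithmic factors. The star number $d_{\rm S}$ and the covering numbers are defined in §2.*

**Organization.** §2 gives the setting, §3 the framework, and §4 the algorithm and results. §5 concludes. Related work and proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Throughout, $T\ge4$, $\delta\in(0,1)$, $\rho=T^{-1/2}$ and $\iota=\log(8T/\delta)$. We assume that maxima are attained and that the selections made are measurable.

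## 2 Preliminaries

An episodic Markov decision process (MDP) has horizon $H$ and a fixed initial state $s_1$. Its rewards $r_h(s,a)\ge0$ sum to at most one along every trajectory. We write $o_h=(s_h,a_h,r_h,s_{h+1})$, and $V^\pi$ and $V^*$ for the value of $\pi$ and the optimal value at $s_1$. A learner who plays $\pi^1,\dots,\pi^T$ has $\mathrm{Regret}(T)=\sum_t(V^*-V^{\pi^t})$.

**Hypothesis Classes.** Each $f\in\mathcal F$ determines functions $Q_{h,f}$, a greedy policy $\pi_f$, and $V_{h,f}(s)=\max_aQ_{h,f}(s,a)$, with $V_{H+1,f}=0$. Some $f^*\in\mathcal F$ has $Q_{h,f^*}=Q_h^*$ for all $h$.

The learner also knows a class $\mathcal G\supseteq\mathcal F$, a discriminator class $\mathcal V$, and a vector-valued estimation function $\ell_{h,f'}(o_h,f,g,v)$, where $f,f'\in\mathcal F$, $g\in\mathcal G$ and $v\in\mathcal V$. As in (1), $\ell$ is bounded, and we normalize so that $\|\ell\|\le1$. Let $\bar\ell$ be the conditional mean of $\ell$ given $(s_h,a_h)$.

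**Definition 1 (ABC class).** These objects form an *ABC class* with coupling functions $G_h:\mathcal F\times\mathcal F\to\mathbb R$ and constant $\kappa\in(0,1]$ if the following hold for all arguments and all possible $o_h$.

1. *Decomposability.* There is a map $\mathcal T:\mathcal F\to\mathcal G$ with $\mathcal Tf^*=f^*$ and
$$\ell_{h,f'}(o_h,f,g,v)-\bar\ell_{h,f'}(s_h,a_h,f,g,v)=\ell_{h,f'}(o_h,f,\mathcal Tf,v).$$
2. *Domination.* $G_h(f,f')^2\le\mathbb E_{\pi_{f'}}\max_v\|\bar\ell_{h,f'}(s_h,a_h,f,f,v)\|^2$.
3. *Bellman dominance.* $\kappa\big|\mathbb E_{\pi_f}[Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})]\big|\le|G_h(f,f)|$.

The hypotheses of (1) imply these conditions. Chen et al. (2022) place the maximum in condition 2 outside the expectation, assume global discriminator optimality, and take $\mathcal F$ to be a product over steps. We need none of this. Condition 1 with $g=\mathcal Tf$ gives $\bar\ell_{h,f'}(\cdot,f,\mathcal Tf,v)=0$, and condition 2 gives $|G_h|\le1$.

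**Covering Numbers.** For each $h$, fix maps $f\mapsto f^{(h)}\in\mathcal F$ and $g\mapsto g^{(h)}\in\mathcal G$ such that, for all arguments,

$$
\begin{aligned}
\|\ell_{h,f'}(o,f,f,v)-\ell_{h,f'}(o,f^{(h)},f^{(h)},v)\|&\le\rho,\\
\|\ell_{h,f'}(o,f,g,v)-\ell_{h,f'}(o,f,g^{(h)},v)\|&\le\rho.
\end{aligned}\tag{2}
$$

Let $N_{\mathcal F}$ and $N_{\mathcal G}$ bound the sizes of their ranges at each step. Let $\bar N_{\mathcal F}\le N_{\mathcal F}^H$ be the number of distinct tuples $(f^{(1)},\dots,f^{(H)})$.

Under the Lipschitz assumption of Chen et al. (2022), ordinary covers of $\mathcal F$ and $\mathcal G$ at scale proportional to $\rho$ give such maps. If one cover serves all steps, then $\bar N_{\mathcal F}=N_{\mathcal F}$. We never cover $\mathcal V$.

**Functional Star Number.** The first quantity below is from Chen et al. (2022). The second adapts the star numbers of Hanneke and Yang (2015) and Foster et al. (2020) to coupling functions.

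**Definition 2.** Let $G:\mathcal F\times\mathcal F\to\mathbb R$ and $\omega>0$.

- The *functional eluder dimension* $\dim_{\rm FE}(\mathcal F,G,\omega)$ is the largest $n$ for which there are $\Delta\ge\omega$ and $f_1,\dots,f_n$ such that every $t\ge2$ has a $g\in\mathcal F$ with $|G(g,f_t)|>\Delta$ and $\sum_{i<t}G(g,f_i)^2\le\Delta^2$.
- The *functional star number* $\dim_{\rm FS}(\mathcal F,G,\omega)$ is the largest $n$ for which there are $\Delta\ge\omega$ and $f_1,\dots,f_n$ such that every $t$ has $|G(f_t,f_t)|>\Delta$ and $\sum_{i\ne t}G(f_t,f_i)^2\le\Delta^2$. It is $1$ if no such sequence exists.

Set $d_{\rm E}=\max_h\dim_{\rm FE}(\mathcal F,G_h,\rho)$ and $d_{\rm S}=\max_h\dim_{\rm FS}(\mathcal F,G_h,\rho)$. Taking $g=f_t$ shows that $d_{\rm S}\le d_{\rm E}$. Foster et al. (2020) showed that such gaps can be arbitrarily large. The pricing problem of Kleinberg and Leighton (2003) shows that the gap affects OPERA itself.

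**Example 1 (Posted prices).** Let $H=1$, $N=T+1$ and $\mathcal F=\mathcal G=[N]$. For actions $a\in[N]$, put $Q_j(a)=\frac{N+a}{2N}\mathbf 1\{a\le j\}$. With $\ell=Q_g(a)-r$, this is an ABC class with $\kappa=1$ and $G(j,j')=Q_j(j')-Q^*(j')$. Since $G(j,j')=G(j',j')$ whenever $j\ge j'$, we have $d_{\rm S}=1$.

Now let $f^*=1$. The sequence $N,N-1,\dots,2$ shows that $d_{\rm E}\ge T$. OPERA plays the most optimistic hypothesis with small excess square loss, and hypothesis $j$ has zero loss until some action $a\le j$ is played. So its action in episode $t$ is at least $N-t+1\ge2$, and its regret exceeds $T/2$.

## 3 Admissible Testing Framework

### 3.1 Testing Schemes

Our algorithm uses the estimation function only to gather evidence against hypotheses. We isolate that role.

A *testing scheme* consists of a finite set $\bar{\mathcal F}$ of candidates with claimed values $c(f)$, a finite set $\mathcal U$ of tests, and a planner. The planner maps each distribution $p$ on $\bar{\mathcal F}$ to a distribution $\mathsf P(p)$ over experiments. An experiment $z$ specifies a policy $\pi_z$ and bounded scores $X_z(f,u)$, which are known functions of the trajectory. Define

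$$
\Gamma_z(f,u)=1-\mathbb E_{\pi_z}e^{-X_z(f,u)}.
$$

**Definition 3 (Admissible scheme).** For $\epsilon,D\ge0$, a scheme is *$(\epsilon,D)$-admissible* for an MDP if there are a candidate $f^\circ$ and distributions $\mu_f$ on $\mathcal U$, unknown to the learner, with the following properties.

- **(a) Validity.** $c(f^\circ)\ge V^*$, and $\mathbb E_{\pi_z}e^{X_z(f^\circ,u)}\le e^{1/T}$ for all $z,u$.
- **(b) Sign.** Either $|\mathcal U|=1$, or $\Gamma_z(f,u)\ge0$ for all $z$, $f$ and $u\in\operatorname{supp}\mu_f$.
- **(c) Progress.** For every $p$,
$$
\min_{f\in\operatorname{supp}p}c(f)-\mathbb E_{z\sim\mathsf P(p)}V^{\pi_z}\le\epsilon+D\,I(p),\qquad I(p)=\mathbb E_{z\sim\mathsf P(p)}\mathbb E_{f\sim p}\mathbb E_{u\sim\mu_f}\Gamma_z(f,u).
$$

**Comparison with Existing Conditions.** Property (c) trades regret against information, like the decoupling coefficient (Zhang, 2022) and the optimistic decision-estimation coefficient (Foster et al., 2023). Unlike in OPERA, the policy played need not belong to any single hypothesis.

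### 3.2 MDP Instances in the Framework

**ABC Classes.** Partition $\mathcal F$ into cells according to the tuple $(f^{(h)})_h$. Take one candidate $f$ from each cell. Its claimed value $c(f)$ is the supremum of $V_{1,\tilde f}(s_1)$ over the cell, which is finite by Bellman dominance. We choose $f$ so that $V_{1,f}(s_1)\ge c(f)-\rho$.

The tests are the pairs $(h,g)$ with $g$ in the range of $g\mapsto g^{(h)}$. The planner draws $f'\sim p$ and runs $\pi_{f'}$. To score $f$ on test $(h,g)$, put $\hat f=f^{(h)}$ and

$$
\begin{aligned}
\hat v&\in\arg\max_v\|\ell_{h,f'}(o_h,\hat f,\hat f,v)-\ell_{h,f'}(o_h,\hat f,g,v)\|,\\
X_{f'}(f,(h,g))&=\tfrac18\big(\|\ell_{h,f'}(o_h,\hat f,\hat f,\hat v)\|^2-\|\ell_{h,f'}(o_h,\hat f,g,\hat v)\|^2\big)+\tfrac34\rho^2.
\end{aligned}\tag{3}
$$

Ties are broken by a fixed rule that depends only on the function being maximized. Choosing the discriminator that best separates two hypotheses is Scheffé's idea (Devroye and Lugosi, 2001; Sun et al., 2019).

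**Proposition 1 (ABC classes).** Let $K=\lceil\log_2\sqrt T\rceil$. For every $\lambda>0$, this scheme is $\big(\frac{2H\rho}\kappa+\lambda,\ \frac{132H^2d_{\rm S}K}{\kappa^2\lambda}\big)$-admissible. Moreover, the test $u_h(f)=(h,(\mathcal Tf^{(h)})^{(h)})$ satisfies

$$
\Gamma_{f'}(f,u_h(f))\ge G_h(f,f')^2/33.\tag{4}
$$

**$Q^*$ State-Action Aggregation.** Here maps $\phi_h:\mathcal S\times\mathcal A\to[d]$ are known, and $Q^*_h(s,a)$ depends only on $\phi_h(s,a)$. The transitions are otherwise arbitrary.

**Proposition 2.** For every $\lambda\in(0,1/32]$, this model has an $(8\lambda,2dH/\lambda)$-admissible scheme with $|\mathcal U|=1$ and $|\bar{\mathcal F}|=(T+1)^{dH}$.

**Deterministic Linear $Q^*$.** Here transitions are deterministic and $Q_h^*(s,a)=\langle\theta_h^*,\phi(s,a)\rangle$. The features $\phi(s,a)\in\mathbb R^d$ are known, $\|\phi\|\le1$, and $\|\theta^*_h\|\le B$.

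**Proposition 3.** This model has a $(1/T,4(d+1)H)$-admissible scheme with $|\mathcal U|=1$ and $\log|\bar{\mathcal F}|\le dH\log(1+48BHT(d+1)^H)$.

## 4 Algorithm and Main Results

### 4.1 SONATA Algorithm

SONATA (Sampling ON Active candidates above a TArget) keeps an interval $[L,L+W]$ that contains $V^*$. It sets a target inside the interval and spreads its weight over all surviving candidates that claim to reach the target. The interval shrinks when these candidates are all eliminated, or when the observed returns are high. Evidence is accumulated by the CUSUM statistic of Page (1954).

**Algorithm 1 (SONATA).** Set $\beta=1+\iota+\log(T|\mathcal U|)$, $Y_1\equiv0$, $\mathcal C_1=\bar{\mathcal F}$ and $(L,W)=(0,1)$. An epoch is *final* if $W\le\sqrt{\iota/T}$. Its target is $b=L$ if it is final and $b=L+3W/4$ otherwise. Repeat the following until $T$ episodes have been played, where $t$ is the index of the next episode.

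1. Let $A_t=\{f\in\mathcal C_t:c(f)\ge b\}$. If $A_t=\emptyset$ in a non-final epoch, set $W\leftarrow3W/4$, start a new epoch and repeat this step. If $A_t=\emptyset$ in the final epoch, play arbitrarily from then on.
2. Let $p_t(f)\propto\exp(-\max_uY_t(f,u)/\beta)$ on $A_t$. Draw $z_t\sim\mathsf P(p_t)$ and run $\pi^t=\pi_{z_t}$. Record the return $R_t$ and the scores $X_t(f,u)$.
3. Set $Y_{t+1}=\max\{0,Y_t+X_t\}$ and $\mathcal C_{t+1}=\{f\in\mathcal C_t:\max_uY_{t+1}(f,u)\le\beta\}$.
4. If the epoch is not final and the sum of $R_i-L-W/2$ over its episodes exceeds $\iota/W$, set $(L,W)\leftarrow(L+W/4,3W/4)$ and start a new epoch.

As with OPERA, we make no claim of computational efficiency.

### 4.2 Regret Bounds

**Theorem 1 (Admissible schemes).** With an $(\epsilon,D)$-admissible scheme, with probability at least $1-\delta$, SONATA has

$$
\mathrm{Regret}(T)=O\Big(T\epsilon+D\log\frac{T|\mathcal U|}\delta\,\log\frac{T|\bar{\mathcal F}|}\delta\,\log T+\sqrt{T\iota}\Big).
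$$

Our main result is the following strengthening of (1).

**Theorem 2 (ABC classes).** On any ABC class, run SONATA with the scheme (3). With probability at least $1-\delta$,

$$
\mathrm{Regret}(T)=O\left(\frac H\kappa\sqrt{T\cdot\min\Big\{d_{\rm E}\log\frac{THN_{\mathcal F}N_{\mathcal G}}\delta,\ \ d_{\rm S}\log\frac{T\bar N_{\mathcal F}}\delta\,\log\frac{THN_{\mathcal G}}\delta\,\log^2T\Big\}}\right).
$$

The algorithm uses no knowledge of $G$, $\kappa$, $d_{\rm E}$ or $d_{\rm S}$.

The first term of the minimum is the OPERA bound without the discriminator assumption or its entropy. The second term does not involve the eluder dimension, and it gives $\tilde O(\sqrt T)$ in Example 1. The next theorem shows that its form is the right one.

**Theorem 3 (Lower bound).** Let $H\ge2$ and $\kappa\in(0,1]$. Let $n,k\ge1$ be integers, let $m\ge2\log_2(8T)$ be even, and suppose $T\ge nkmH^2/\kappa^2$. There is a finite family of MDPs that are ABC classes with constant $\kappa$ for one common $(\mathcal F,\mathcal G,\mathcal V,\ell)$, with

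$$
d_{\rm S}\le n,\qquad d_{\rm E}\le n(k+2),\qquad \bar N_{\mathcal F}=N_{\mathcal F}=n(8T)^k,\qquad N_{\mathcal G}\le2^{2m+1},
$$

such that every algorithm has, on some member of the family,

$$
\mathbb E[\mathrm{Regret}(T)]\ge\frac H{24\kappa}\sqrt{nkmT}.
$$

These classes also satisfy global discriminator optimality.

With these parameters and $\delta=1/T$, the second term in Theorem 2 is $O(nkm\log^3T)$. The upper and lower bounds thus agree up to a factor $O(\log^{3/2}T)$. If $m\ge k\log T$, the first term is $O(nkm)$, and they agree up to a constant. Taking $k$ and $m$ of order $T^{1/3}$ rules out any bound of the form $\frac H\kappa\sqrt{Td_{\rm S}\log(N_{\mathcal F}N_{\mathcal G}N_{\mathcal V})}\operatorname{polylog}T$.

### 4.3 Implications for Specific MDP Instances

**Corollary 4.** With probability at least $1-\delta$, SONATA has regret $\tilde O(dH\sqrt T)$ under $Q^*$ state-action aggregation. It has regret $O(\sqrt{T\iota})+\tilde O(d^2H^3)$ under deterministic linear $Q^*$.

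Both claims follow by inserting Propositions 2 and 3 into Theorem 1. For the first, take $\lambda=dH/\sqrt T$; if this exceeds $1/32$, the claim is trivial.

Both models were already known to be learnable by dedicated methods. After rescaling rewards, Dong et al. (2019) obtain $\tilde O(\sqrt{H^3dT})$ for aggregation, which is better than ours when $d>H$. Wen and Van Roy (2017) obtain $O(dH)$ for deterministic linear $Q^*$, which is better than ours. The contribution of Corollary 4 is that both models now fall under the same theorem as the ABC class, as Chen et al. (2022) asked.

## 5 Conclusion and Future Work

The functional star number controls regret on ABC classes, at the price of a product of two entropies. That price is unavoidable. The analysis also removes the discriminator assumptions and covers the two models missing from the ABC framework. Like (1), our results concern bounded, on-policy estimation functions. We leave open the remaining powers of $\log T$, and whether a general algorithm can match the dedicated rates quoted in §4.3.

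# Appendix

§A reviews related work. §B proves Theorems 1 and 2, and §C proves Theorem 3. §D proves Propositions 1–3. §E proves the two lemmas on dimensions.

We use two standard facts.

- *Ville's inequality.* A nonnegative supermartingale ever exceeds $e^x$ times its initial value with probability at most $e^{-x}$.
- *Hoeffding's lemma.* A centered variable $Z$ confined to an interval of length $a$ has $\mathbb Ee^Z\le e^{a^2/8}$.

## A Related Work

**Eluder-Type Conditions.** Later generalizations of the eluder dimension include the generalized eluder coefficient (Zhong et al., 2022), the sequential extrapolation coefficient (Xie et al., 2023) and the eluder-condition class (Xiong et al., 2023). Each bounds present error by past error along an arbitrary sequence of hypotheses. The sequence in Example 1 has zero past error and constant present error, so these conditions do not give $\sqrt T$ regret there.

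**Star Numbers.** Foster et al. (2020) introduced a scale-sensitive star number and bounded a disagreement coefficient by its square. The square carries over to the bounds on decision-estimation coefficients in Foster et al. (2021) and Chen, Mei and Bai (2022). Lemma 9 has the first power in its place.

**Randomized Model-Free Exploration.** Zhang (2022), Agarwal and Zhang (2022), Foster et al. (2023) and Liu et al. (2025) explore by maintaining a distribution over hypotheses. Under Bellman completeness, the last three estimate Bellman backups on two timescales, and Liu et al. (2025) reach $\sqrt T$ regret in this way. We take from this line the idea of measuring progress against an independently drawn hypothesis. Our estimation step is different: it uses elimination, together with a potential built from the unknown correct tests.

## B Proof of Main Results

### B.1 Proof of Theorem 1

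Epoch $j=0,1,\dots$ has width $W=(3/4)^j$. The final epoch therefore has index $J\le1+2\log T$. Sections B.1 and B.2 together use at most $3J+4\le8T$ events, each failing with probability at most $e^{-\iota}=\delta/(8T)$. We work on their intersection. Each epoch starts at a stopping time, so Ville's inequality applies within it.

**Step 1: Survival of $f^\circ$.**

**Lemma 5.** With probability at least $1-e^{-\iota}$, we have $f^\circ\in\mathcal C_t$ for all $t$.

*Proof.* Unrolling the recursion gives $Y_t(f,u)=\max_{t'\le t}\sum_{i=t'}^{t-1}X_i(f,u)$. Fix $t'$ and $u$. By validity, $\exp\sum_{i=t'}^{t-1}(X_i(f^\circ,u)-1/T)$ is a supermartingale in $t$. So the sum of scores ever exceeds $\beta$ with probability at most $e^{1-\beta}$. Take a union bound over the $T|\mathcal U|$ pairs $(t',u)$. ∎

**Step 2: From Regret to Targets.** Let $b_t$ be the target in episode $t$.

**Lemma 6.** On the event of Lemma 5, except with probability $2Je^{-\iota}$, the final epoch never has $A_t=\emptyset$, and

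$$
\mathrm{Regret}(T)\le3\sum_{t=1}^T(b_t-V^{\pi^t})+27\sqrt{T\iota}.
$$

*Proof.* Apply Hoeffding's lemma and Ville's inequality to $\pm W(R_t-V^{\pi^t})$. For every non-final epoch and every $n$, the sum over its first $n$ episodes satisfies

$$
\Big|\sum(R_t-V^{\pi^t})\Big|\le nW/8+\iota/W.\tag{5}
$$

We first show by induction that $V^*\in[L,L+W]$. If an epoch ends because $A_t=\emptyset$, then $V^*\le c(f^\circ)<L+3W/4$. If it ends in step 4, then (5) gives $\sum(V^{\pi^t}-L-W/2)>-nW/8$, so $V^*>L+3W/8$. Either update preserves the claim. In particular, $f^\circ\in A_t$ throughout the final epoch.

Now take an epoch with $n$ episodes and put $\Sigma=\sum(b-V^{\pi^t})$.

If the epoch is not final, step 4 ensures $\sum(R_t-L-W/2)\le\iota/W+1\le2\iota/W$. With (5) and $b=L+3W/4$, this gives $nW/8\le\Sigma+3\iota/W$. The regret of the epoch is then at most $\Sigma+nW/4\le3\Sigma+6\iota/W$.

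If the epoch is final, its regret is at most $\Sigma+nW$. This quantity is nonnegative, so it is at most $3\Sigma+3nW\le3\Sigma+3\sqrt{T\iota}$.

The values $1/W$ over non-final epochs grow geometrically and sum to at most $4\sqrt{T/\iota}$. Adding over epochs proves the lemma. ∎

**Step 3: Total Information in an Epoch.** Write $I_t=I(p_t)$.

**Lemma 7.** For each epoch, with probability at least $1-e^{-\iota}$,

$$
\sum_{t\text{ in the epoch}}I_t\le e\beta\,(\log|\bar{\mathcal F}|+\iota+2).
$$

*Proof.* During the epoch define

$$
\Phi_t=\sum_{f\in A_t}\sum_u\mu_f(u)\,e^{-Y_t(f,u)/\beta},
$$

and set $\Phi_t=0$ once the epoch is over. For $f\in A_t$ we have $0\le Y_t(f,u)\le\beta$. Hence $1/e\le\Phi_t\le|A_t|$ at every episode of the epoch.

Since $\beta\ge1$, concavity of $x\mapsto x^{1/\beta}$ gives $\mathbb E_{\pi_z}e^{-X_z/\beta}\le(1-\Gamma_z)^{1/\beta}\le1-\Gamma_z/\beta$. Also $A_{t+1}\subseteq A_t$ within the epoch, and $Y_{t+1}\ge Y_t+X_t$. Conditioning on the history before episode $t$,

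$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac1\beta\sum_{f\in A_t}\sum_u\mu_f(u)\,e^{-Y_t(f,u)/\beta}\,\mathbb E_{z\sim\mathsf P(p_t)}\Gamma_z(f,u).
$$

If $|\mathcal U|=1$, the double sum equals $\Phi_tI_t$.

Otherwise its terms are nonnegative by property (b). The normalizing constant of $p_t$ is at least $|A_t|/e\ge\Phi_t/e$. So $e^{-Y_t(f,u)/\beta}\ge p_t(f)\Phi_t/e$, and the double sum is at least $\Phi_tI_t/e$.

Let $c_0=1$ in the first case and $c_0=e$ in the second. Then $\Phi_t\exp(\sum_{i<t}I_i/(c_0\beta))$ is a nonnegative supermartingale, where the sum runs within the epoch. Its initial value is at most $|\bar{\mathcal F}|$. Ville's inequality and $\Phi_t\ge1/e$ give

$$
\sum_{i<t}I_i\le c_0\beta(\log|\bar{\mathcal F}|+\iota+1)
$$

at the last episode $t$ of the epoch. Finally, $I_t\le1$. ∎

**Step 4: Conclusion.** Let $\bar v_t=\mathbb E_{z\sim\mathsf P(p_t)}V^{\pi_z}$. The Azuma–Hoeffding inequality gives $\sum_t(\bar v_t-V^{\pi^t})\le\sqrt{T\iota/2}$, except with probability $e^{-\iota}$. Every $f\in A_t$ has $c(f)\ge b_t$, so property (c) gives $b_t-\bar v_t\le\epsilon+DI_t$. Lemmas 6 and 7 now yield

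$$
\mathrm{Regret}(T)\le3T\epsilon+3e(J+1)D\beta(\log|\bar{\mathcal F}|+\iota+2)+30\sqrt{T\iota}.\qquad∎
$$

### B.2 Proof of Theorem 2

The scheme has $|\bar{\mathcal F}|=\bar N_{\mathcal F}$ and $|\mathcal U|\le HN_{\mathcal G}$, and it does not depend on $\lambda$. Inserting Proposition 1 into Theorem 1 and optimizing over $\lambda$ gives the star-number bound.

For the eluder bound, let $f^t\in A_t$ be the hypothesis drawn in episode $t$. For any $f$, telescoping (Jiang et al., 2017, Lemma 1) and Bellman dominance give

$$
V_{1,f}(s_1)-V^{\pi_f}=\sum_h\mathbb E_{\pi_f}[Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})]\le\frac1\kappa\sum_h|G_h(f,f)|.\tag{6}
$$

Fix a candidate $f$ and a step $h$, and let $u=u_h(f)$. Since $\mathbb Ee^{-X}=1-\Gamma\le e^{-\Gamma}$, the process $\exp\sum_{i<t}(\Gamma_{f^i}(f,u)-X_i(f,u))$ is a supermartingale. It depends on $f$ only through $f^{(h)}$, so there are at most $HN_{\mathcal F}$ such processes. Except with probability $e^{-\iota}$, all of them stay at most $HN_{\mathcal F}e^\iota$.

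If $f\in\mathcal C_t$, then $\sum_{i<t}X_i(f,u)\le Y_t(f,u)\le\beta$. Taking $f=f^t$ and using (4),

$$
\sum_{i<t}G_h(f^t,f^i)^2\le\beta':=33\big(\beta+\iota+\log(HN_{\mathcal F})\big)\quad\text{for all }t,h.
$$

Lemma 10 then gives $\sum_t|G_h(f^t,f^t)|\le\sqrt T+2\sqrt{2d_{\rm E}\beta'T}$. We also have $b_t\le c(f^t)\le V_{1,f^t}(s_1)+\rho$. Combining these with (6) and Lemma 6 gives regret $O(\frac H\kappa\sqrt{d_{\rm E}\beta'T})$. ∎

## C Proof of the Lower Bound

The instance consists of $n$ combination locks with $k$ digits each. A digit can be learned only after the preceding ones, and only by collecting about $m$ parity checks. Yet a single parity function suffices to expose any given wrong hypothesis, which keeps $\mathcal G$ small.

Put $B=8T$, $q=nkm/(8T)$ and $\gamma=\sqrt q/(2\kappa)$. The condition on $T$ gives $q\le1$ and $H\gamma\le1$.

**Step 1: The MDPs.** Let $\mathcal F=[n]\times[B]^k$. An element $f=(i,f_1,\dots,f_k)$ has *group* $i$, and we set $f_{k+1}=1$. An instance is specified by:

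- a group $i^*$;
- keys $w_i\in[B]^{k+1}$, where $w_{i,k+1}=1$ if $i=i^*$ and $w_{i,k+1}=2$ otherwise;
- secrets $\sigma_{i,j,h}\in\mathbb F_2^m$ for $j\le k+1$ and $2\le h\le H$, where $\sigma_{i,k+1,h}=0$.

Let $f^*=(i^*,w_{i^*,1},\dots,w_{i^*,k})$. For $f\ne f^*$, let $\mathrm{lv}(f)\le k+1$ be the first position at which $f$ differs from the key of its group. Set $\mathrm{lv}(f^*)=k+2$.

The first action is some $a\in\mathcal F$, and later actions have no effect. The first transition draws $x$, which is uniform on $\mathbb F_2^m$ with probability $q$ and equals $\bot$ otherwise. All later states record $(a,x)$.

Let $\mathcal V=[k+1]\times[B]$. The transition at each step $h\ge2$ draws a table $y_h\in\{\pm1\}^{\mathcal V}$, which is recorded in $s_{h+1}$. If $a$ has group $i$, then

$$
y_h(j,b)=(-1)^{\langle\sigma_{i,j,h},x\rangle}\quad\text{when }x\ne\bot,\ j\le\mathrm{lv}(a)\text{ and }b=w_{i,j}.\tag{7}
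$$

All other entries are independent fair signs. The rewards are $r_1=0$ and $r_h=\gamma\mathbf 1\{a=f^*\}$ for $h\ge2$.

Define $Q_{h,f}=\gamma\min\{H-1,H-h+1\}\mathbf 1\{a=f\}$. Then $Q_{h,f^*}=Q_h^*$, and $\pi_f$ plays $a=f$.

**Step 2: The ABC Structure.** For $v=(j,b)$, let $M_{f,v}(s_h)$ be the indicator that all of the following hold:

- $x\ne\bot$;
- $a$ and $f$ have the same group and the same first $j-1$ digits;
- $b\ne f_j$.

Let $\mathcal G=\mathcal F\cup(\mathcal V\times\mathbb F_2^m)^{H-1}$. For $g\in\mathcal F$, put $\chi_{h,g,v}=0$. For $g=(v_h,\sigma_h)_{h\ge2}$, put $\chi_{h,g,v}(x)=\mathbf 1\{v=v_h,\ x\neq\bot\}(-1)^{\langle\sigma_h,x\rangle}$. Set $\ell_1=0$ and, for $h\ge2$,

$$
\ell_h(o_h,f,g,v)=\tfrac12M_{f,v}(s_h)\big(y_h(v)-\chi_{h,g,v}(x)\big).
$$

At each step, $g$ acts in at most $1+(k+1)B2^m\le2^{2m+1}$ ways. This bounds $N_{\mathcal G}$. For $\mathcal F$ we take $f^{(h)}=f$.

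Let $f$ have group $i$, and suppose $M_{f,(j,b)}=1$. Entry $(j,b)$ follows (7) exactly when $f$ agrees with $w_i$ before position $j$ and $b=w_{i,j}\ne f_j$. This never happens for $f^*$. For $f\ne f^*$, it happens only at $v(f)=(j,w_{i,j})$ with $j=\mathrm{lv}(f)$.

Decomposability therefore holds with $\mathcal Tf=(v(f),\sigma_{i,\mathrm{lv}(f),h})_h$ and $\mathcal Tf^*=f^*$. The discriminator $v(f)$ is globally optimal. Domination holds with equality for $G_1=0$ and

$$
G_h(f,f')=\tfrac{\sqrt q}2\,\mathbf 1\{f\ne f^*,\ f'\text{ has the group of }f,\ \mathrm{lv}(f')\ge\mathrm{lv}(f)\},\qquad h\ge2.
$$

Under $\pi_f$, the Bellman error of $f$ is zero at step 1 and $\gamma\mathbf 1\{f\ne f^*\}$ at later steps. This gives Bellman dominance with constant $\kappa$.

If $f,f'$ share a group and $\mathrm{lv}(f')\ge\mathrm{lv}(f)$, then $G_h(f,f')=G_h(f,f)$. So a star has at most one member in each group, and $d_{\rm S}\le n$.

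In an eluder sequence, the witness $g$ for $f_t$ must have $G_h(g,f_{t'})=0$ for all $t'<t$. If $f_{t'}$ has the same group as $f_t$, then $\mathrm{lv}(f_{t'})<\mathrm{lv}(g)\le\mathrm{lv}(f_t)$. Hence $d_{\rm E}\le n(k+2)$.

**Step 3: The Learner Rarely Finds $f^*$.** Draw $i^*$, the digits $w_{i,j}$ and the secrets $\sigma_{i,j,h}$ for $j\le k$ independently and uniformly. Fix any algorithm.

For the analysis, give each group $i$ a frontier $j_i$, initially $1$, and an initially empty list. Suppose an episode has $a$ in group $i$, with $j_i\le k$, $\mathrm{lv}(a)\ge j_i$ and $x\ne\bot$. Then append $x$ to the list. When the list reaches $m/2$ vectors, increase $j_i$ by one and empty the list at the end of that episode.

Call an episode with $a$ in group $i$ *bad* if one of the following holds:

- (B1) $j_i\le k$ and the digit of $a$ in position $j_i$ equals $w_{i,j_i}$;
- (B2) a vector is appended that lies in the span of the current list;
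- (B3) $a=f^*$.

Define an auxiliary process by four changes.

1. All rewards are zero.
2. In (7), all keys are taken to end in $2$.
3. While $j_i\le k$, all entries $y_h(j,\cdot)$ with $j\ge j_i$ are fresh fair signs.
4. The secret $\sigma_{i,j,h}$ is drawn only when the frontier passes $j$. It is uniform among vectors consistent with the entries $y_h(j,w_{i,j})$ of the listed episodes, and arbitrary if there are none.

The two processes have the same law until the first bad episode, including the event that this episode is bad. To see this, note that without (B1), no secret beyond the frontier is used. A secret at the frontier is used only in listed episodes. Without (B2), the listed vectors are linearly independent. A uniform secret has independent fair parities on such vectors, and given these parities it is uniform among the consistent vectors. Without (B3), the reward is zero and the last digit of $w_{i^*}$ is unused.

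It remains to bound the probability of a bad episode in the auxiliary process.

- The digit $w_{i,j_i}$ is independent of all past observations, so (B1) ever occurs with probability at most $T/B=1/8$.
- A list spans at most $2^{m/2}$ vectors, so (B2) ever occurs with probability at most $T2^{-m/2}\le1/8$.
- For (B3) to occur without (B1), the frontier of group $i^*$ must have reached $k+1$. Each group needs $km/2$ episodes with $x\ne\bot$ to get there, and $i^*$ is independent of the auxiliary observations and frontiers. So this has probability at most $qT/(nkm/2)=1/4$.

With probability at least $1/2$, therefore, $f^*$ is never played. Averaged over instances, the expected regret is at least

$$
\tfrac12T(H-1)\gamma\ge\frac H{8\kappa}\sqrt{nkmT/8}\ge\frac H{24\kappa}\sqrt{nkmT}.\qquad∎
$$

## D Proof for Specific Examples

### D.1 Proof of Proposition 1

Fix $f$, $f'$ and a test $(h,g)$, and condition on $(s_h,a_h)$. Write $\hat f=f^{(h)}$ and

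$$
m(v)=\bar\ell_{h,f'}(s_h,a_h,\hat f,\hat f,v),\qquad m'(v)=\bar\ell_{h,f'}(s_h,a_h,\hat f,g,v).
$$

By decomposability, the difference maximized in (3) equals $m(v)-m'(v)$. Thus $\hat v$ does not depend on $s_{h+1}$.

Abbreviate $m=m(\hat v)$ and $m'=m'(\hat v)$. The vector $\zeta=\ell_{h,f'}(o_h,\hat f,\mathcal T\hat f,\hat v)$ has conditional mean zero and norm at most one. By decomposability again,

$$
X=\tfrac18(\|m\|^2-\|m'\|^2)+\tfrac14\langle m-m',\zeta\rangle+\tfrac34\rho^2.
$$

Hoeffding's lemma and $\|m-m'\|^2\le2\|m\|^2+2\|m'\|^2$ give

$$
\log\mathbb E[e^X\mid s_h,a_h]\le\tfrac3{16}\|m\|^2+\tfrac34\rho^2,\tag{8}
$$

$$
\log\mathbb E[e^{-X}\mid s_h,a_h]\le-\tfrac1{16}\|m\|^2+\tfrac3{16}\|m'\|^2-\tfrac34\rho^2.\tag{9}
$$

**(a) Validity.** Let $f^\circ$ be the candidate in the cell of $f^*$. Then $c(f^\circ)\ge V^*$. For this candidate, $\hat f=(f^*)^{(h)}$, and $\bar\ell_{h,f'}(\cdot,f^*,f^*,v)=0$. So (2) gives $\|m\|\le\rho$, and the right side of (8) is at most $\rho^2=1/T$.

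**(b) Sign.** Let $\mu_f$ be uniform on $u_1(f),\dots,u_H(f)$. For the test $u_h(f)$, (2) gives $\|m'(v)\|\le\rho$ for every $v$. Put $\Lambda=\max_v\|\bar\ell_{h,f'}(s_h,a_h,f,f,v)\|\le1$. By the choice of $\hat v$ and (2),

$$
\|m\|\ge\max_v\|m(v)-m'(v)\|-\rho\ge\Lambda-3\rho.
$$

Hence $\|m\|^2\ge\Lambda^2/2-9\rho^2$. Now (9) gives

$$
\mathbb E[e^{-X}\mid s_h,a_h]\le e^{-\Lambda^2/32}\le1-\Lambda^2/33.
$$

Averaging under $\pi_{f'}$ and applying domination proves (4), and with it property (b).

**(c) Progress.** By (4), $\frac1H\sum_h\mathbb E_{f,f'\sim p}G_h(f,f')^2\le33I(p)$. Apply (6), Lemma 9 with $\omega=\rho$, and the Cauchy–Schwarz inequality over $h$:

$$
\begin{aligned}
\min_{\operatorname{supp}p}c-\mathbb E_{f\sim p}V^{\pi_f}
&\le\rho+\frac1\kappa\sum_h\mathbb E_{f\sim p}|G_h(f,f)|\\
&\le\frac{2H\rho}\kappa+\frac{4H}\kappa\sqrt{33d_{\rm S}K\,I(p)}.
\end{aligned}
$$

The inequality $\sqrt x\le\lambda+x/(4\lambda)$ completes the proof. ∎

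### D.2 A Peeling Lemma

The other two planners repeatedly remove small representative subsets from $p$. The argument is in the spirit of the repeated use of Carathéodory's theorem to construct Tverberg partitions.

**Lemma 8.** Let $p$ be a distribution on $\bar{\mathcal F}$, let $k\ge1$, and put $\alpha=1/(2kH)$. Suppose that for each $h$, every nonempty $A\subseteq\bar{\mathcal F}$ is assigned a nonempty subset $\mathsf B_h(A)\subseteq A$ of size at most $k$. Then there exist:

- sets $S_1\subseteq\dots\subseteq S_{H+1}=\operatorname{supp}p$ with $p(S_1)\ge1/2$;
- for each $h$, finitely many sets $A_{h,j}$ with $S_h\subseteq A_{h,j}\subseteq S_{h+1}$, and weights $\gamma_{h,j}>0$ with $\sum_j\gamma_{h,j}=\alpha$,

such that the sets $B_{h,j}=\mathsf B_h(A_{h,j})$ satisfy

$$
\sum_{h,j}\gamma_{h,j}\mathbf 1\{f\in B_{h,j}\}\le p(f)\quad\text{for all }f.\tag{10}
$$

*Proof.* Start with $\nu=p$ and treat $h=H,\dots,1$ in turn, each with budget $\alpha$. Set $A_{h,j}=\operatorname{supp}\nu$. Let $\gamma_{h,j}$ be the smaller of the remaining budget and $\min_{B_{h,j}}\nu$. Subtract $\gamma_{h,j}$ from the budget and from $\nu(f)$ for each $f\in B_{h,j}$. Repeat until the budget is spent, and let $S_h$ be the support that remains.

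Each repetition shrinks the support or ends the stage, so the process terminates. The total mass removed is at most $Hk\alpha=1/2$. ∎

### D.3 Proof of Proposition 2

A candidate assigns a value in $\{0,1/T,\dots,1\}$ to every cell at every step, and $c(f)=V_{1,f}(s_1)$. Let $f^\circ$ be $Q^*$ rounded up to this grid.

Let $\mathsf B_h(A)$ consist of one maximizer in $A$ of the step-$h$ value of each cell. Apply Lemma 8 with $k=d$. Put $\bar Q_h=\max_{f\in S_h}Q_{h,f}$, $\bar V_h=\max_a\bar Q_h(\cdot,a)$ and $\bar V_{H+1}=0$. The planner runs the greedy policy $\pi$ of $\bar Q$.

Along the trajectory, define

$$
Z_h=\sum_{i<h}r_i+\bar V_h(s_h)\in[0,2],\qquad \lambda_h=\lambda+16\lambda^2Z_h\le2\lambda,
$$

$$
\xi_h=Z_h-Z_{h+1}=\bar Q_h(s_h,a_h)-r_h-\bar V_{h+1}(s_{h+1}).
$$

Let $w_h(f)$ be $1/p(f)$ times the total weight $\gamma_{h,j}$ of those $j$ for which $f$ is the member of $B_{h,j}$ chosen for cell $\phi_h(s_h,a_h)$. Set $w_h(f)=0$ outside $\operatorname{supp}p$. Then $\mathbb E_{f\sim p}w_h(f)=\alpha$, and (10) gives $\sum_hw_h(f)\le1$. The score is

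$$
X(f)=\log(1+x_f),\qquad x_f=\sum_hw_h(f)\lambda_h\xi_h\in[-\tfrac18,\tfrac18].
$$

**Validity.** Clearly $c(f^\circ)\ge V^*$. Suppose $w_h(f^\circ)>0$. Then $f^\circ$ maximizes $Q_{h,f}(s_h,a_h)$ over a set containing $S_h$, so $\bar Q_h(s_h,a_h)\le Q^*_h(s_h,a_h)+1/T$. Also $f^\circ\in S_{h+1}$, so $\bar V_{h+1}\ge V^*_{h+1}$.

The Bellman equation then bounds the conditional mean of $\xi_h$ by $1/T$. The factor $w_h\lambda_h$ is determined before $s_{h+1}$ is drawn. Hence $\mathbb Ee^{X(f^\circ)}\le1+2\lambda/T\le e^{1/T}$.

**Progress.** We have $1-e^{-X(f)}\ge x_f-2x_f^2$. By Cauchy–Schwarz, $x_f^2\le4\lambda^2\sum_hw_h(f)\xi_h^2$.

Let $\psi(z)=\lambda z+8\lambda^2z^2$. Then $\psi(Z_h)-\psi(Z_{h+1})=\lambda_h\xi_h-8\lambda^2\xi_h^2$, so the sum over $h$ telescopes. Since $Z_{H+1}\in[0,1]$ is the return,

$$
I(p)\ge\alpha\,\mathbb E_\pi[\psi(Z_1)-\psi(Z_{H+1})]\ge\alpha\lambda\big(\bar V_1(s_1)-V^\pi-8\lambda\big).
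$$

Finally, $\bar V_1(s_1)\ge\min_{\operatorname{supp}p}c$, because $S_1$ is nonempty. ∎

### D.4 Proof of Proposition 3

Let $\rho_0=1/(24HT(d+1)^H)$. A candidate picks each $\theta_{h,f}$ from a $\rho_0$-net of the ball of radius $B$. Such a net exists with size at most $(1+2B/\rho_0)^d$. Put $Q_{h,f}=\langle\theta_{h,f},\phi\rangle$ and $c(f)=\min\{1,V_{1,f}(s_1)+\rho_0\}$.

Call $f$ *flagged* if, for some $h$,

$$
|Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})|>2\rho_0.
$$

The score is $1$ if $f$ is flagged and $0$ otherwise.

**Validity.** Let $f^\circ$ be a candidate within $\rho_0$ of $\theta^*_h$ at every step. Then $c(f^\circ)\ge V^*$. Since transitions are deterministic, $f^\circ$ is never flagged.

**The Planner.** Write $\operatorname{osc}_A$ for the maximum minus the minimum over $f\in A$. Let $\mathsf B_h(A)$ index the vertices of a simplex of maximal volume among $\{\theta_{h,f}:f\in A\}$, with volume measured in their affine hull. This is the affine form of a barycentric spanner (Awerbuch and Kleinberg, 2008).

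By Cramer's rule, each $\theta_{h,f}$ with $f\in A$ is an affine combination of these at most $d+1$ vertices, with coefficients in $[-1,1]$. Measuring values from the midpoint of their range on $\mathsf B_h(A)$ gives

$$
\operatorname{osc}_AQ_{h,f}(s,a)\le(d+1)\operatorname{osc}_{\mathsf B_h(A)}Q_{h,f}(s,a)\quad\text{for all }s,a.\tag{11}
$$

Apply Lemma 8 with $k=d+1$. Set $\eta_{H+1}=0$ and $\eta_h=(d+1)(\eta_{h+1}+4\rho_0)$. Then $8\rho_0\le\eta_1\le8\rho_0(d+1)^H$.

Call an action $a$ *uncertain* at $s_h$ if $\operatorname{osc}_{S_h}Q_{h,f}(s_h,a)>\eta_h$. The policy $\pi$ takes an uncertain action whenever one exists. Otherwise it follows $\pi_g$ for a fixed $g\in S_1$.

**Progress.** If flagged candidates have $p$-mass at least $\alpha$, then $I(p)\ge(1-1/e)\alpha\ge\alpha/2$. In that case $DI(p)\ge1$, and property (c) holds.

Suppose an uncertain action is taken. Following Wen and Van Roy (2017), consider the last such step $h$. Then $\operatorname{osc}_{S_{h+1}}V_{h+1,f}(s_{h+1})\le\eta_{h+1}$. By (11) and $S_h\subseteq A_{h,j}$, every $B_{h,j}$ has

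$$
\operatorname{osc}_{B_{h,j}}Q_{h,f}(s_h,a_h)>\eta_{h+1}+4\rho_0.
$$

Since $B_{h,j}\subseteq S_{h+1}$, two of its members have step-$h$ residuals more than $4\rho_0$ apart. One of them is flagged. By (10), the flagged mass is at least $\sum_j\gamma_{h,j}=\alpha$.

Suppose instead that no uncertain action is taken. If all of $S_1$ is flagged, the flagged mass is at least $1/2\ge\alpha$. Otherwise take an unflagged $f\in S_1$. At every step,

$$
V_{h,f}(s_h)\le V_{h,g}(s_h)+\eta_h\le Q_{h,f}(s_h,a_h)+2\eta_h.
$$

Telescoping gives $c(f)-V^\pi\le\rho_0+\sum_h(2\eta_h+2\rho_0)\le3H\eta_1\le1/T$. ∎

## E Proof for Functional Star Number and Eluder Dimension

The first lemma is a Turán-type averaging argument.

**Lemma 9 (Decoupling by the star number).** Let $|G|\le1$ and $\omega\in(0,1)$. Put $d=\dim_{\rm FS}(\mathcal F,G,\omega)$ and $K=\lceil\log_2(1/\omega)\rceil$. For every finitely supported $p$, with $f$ and $f'$ drawn independently from $p$,

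$$
\mathbb E|G(f,f)|\le\omega+4\sqrt{dK\,\mathbb E\,G(f,f')^2}.
$$

*Proof.* For $j=0,\dots,K-1$, let $\Delta_j=2^j\omega$ and define

$$
E_j=\{f:\Delta_j<|G(f,f)|\le2\Delta_j\},\qquad e_j=\mathbb E\big[G(f,f')^2\mathbf 1\{f,f'\in E_j\}\big].
$$

Suppose $p(E_j)>0$, and draw $f_1,\dots,f_{2d}$ independently from $p(\cdot\mid E_j)$. The indices $t$ with $\sum_{i\ne t}G(f_t,f_i)^2\le\Delta_j^2$ form a star in the sense of Definition 2, so there are at most $d$ of them. The other indices number at least $d$. Therefore every outcome satisfies

$$
\sum_t\sum_{i\ne t}G(f_t,f_i)^2\ge d\Delta_j^2.
$$

Taking expectations gives $4d^2e_j/p(E_j)^2\ge d\Delta_j^2$, that is, $\Delta_jp(E_j)\le2\sqrt{de_j}$. Hence

$$
\mathbb E|G(f,f)|\le\omega+\sum_j2\Delta_jp(E_j)\le\omega+4\sqrt d\sum_j\sqrt{e_j}.
$$

The sets $E_j$ are disjoint, so Cauchy–Schwarz completes the proof. ∎

The second lemma is the counting argument of Russo and Van Roy (2013), also used by Jin et al. (2021) and Chen et al. (2022). We include it for completeness.

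**Lemma 10.** Let $|G|\le1\le\beta'$ and $\omega\in(0,1)$, and put $d=\dim_{\rm FE}(\mathcal F,G,\omega)$. If $\sum_{i<t}G(f_t,f_i)^2\le\beta'$ for all $t\le T$, then

$$
\sum_t|G(f_t,f_t)|\le T\omega+2\sqrt{2d\beta'T}.
$$

*Proof.* Fix $\Delta\in[\omega,1]$ and take $\lfloor\beta'/\Delta^2\rfloor+1$ empty bins. Go in order through the indices $t$ with $|G(f_t,f_t)|>\Delta$. Place each in a bin whose current members $i$ satisfy $\sum_iG(f_t,f_i)^2\le\Delta^2$. Such a bin exists by the pigeonhole principle.

Each bin is an eluder sequence, so it holds at most $d$ indices. Thus at most $2d\beta'/\Delta^2$ indices have $|G(f_t,f_t)|>\Delta$. Integrating over $\Delta$,

$$
\sum_t|G(f_t,f_t)|\le T\omega+\int_\omega^1\min\{T,2d\beta'/\Delta^2\}\,d\Delta\le T\omega+2\sqrt{2d\beta'T}.\qquad∎
$$
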